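# Robust Inference from a Contaminated Markov Trajectory: A Multi-Step Criterion and Instance-Optimal Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation is usually built on one-step transitions, which carry all the information in a clean Markov trajectory. We determine what must replace them when an adversary may overwrite $m$ of the $n$ records, including the states. Up to logarithmic factors, two Markov models can be distinguished if and only if, for some $k\in\{1,2,4,\dots\}$, their $k$-step forecasts differ enough in a chi-square divergence clipped at level $k/m$. This criterion is non-asymptotic and requires no stationarity, mixing or moment condition. For finite Markov reward processes, it leads to an online confidence interval that is valid for every $m=o(n)$. On every instance, its length is within a factor $O(\log t_{\rm mix})$ of the shortest possible, where $t_{\rm mix}$ is the mixing time. Multi-step information is necessary: with effective horizon $H$, every estimator based on transition counts can be forced to err by order $H^2m/n$, whereas outliers cost our procedure $O(H\log H\cdot m/n)$.

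*Keywords:* Robust inference; dependent samples; policy evaluation; adversarial contamination; instance optimality.

## 1 Introduction

Reinforcement learning is increasingly applied to logged data from clinical care, mobile health and recommendation systems. These logs contain sensor failures, entry errors and sometimes deliberate manipulation. A report on the value of a policy should therefore come with a confidence interval that remains valid when some records are wrong.

The standard tools for policy evaluation are temporal difference (TD) learning and its least-squares version (Sutton, 1988; Bradtke and Barto, 1996). Both use one transition at a time. Liu, Tu, Chen and Zhang (2023) brought Huber's contamination model to this setting. They applied a smoothed Huber loss to the one-step TD error and obtained online confidence intervals in the presence of $o(n^{1/4})$ corrupted rewards. Their work raises a basic question: what is the best robust inference that a dependent sample allows, and which statistics achieve it?

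Once states can also be corrupted, the answer differs from that for independent samples. Consider a chain that switches between two regimes about once every $H$ steps. One overwritten state creates two false switches, which look genuine when transitions are examined separately. A genuine switch, however, is followed by about $H$ steps in the new regime, and imitating this costs $H$ outliers. Dependence thus provides redundancy that protects against contamination. Using it has a price, because statistics that skip over intermediate states give up some of the efficiency provided by the Markov property.

We characterize this trade-off for all Markov chains. Our contributions are as follows.

- **A criterion for robust distinguishability.** Theorem 1 reduces robust testing on a trajectory to Huber-type problems at the lags $1,2,4,\dots$. Pairs of records at these lags suffice, up to logarithmic factors, to match every procedure that uses the whole trajectory. As a by-product, we approximate Ornstein's $\bar d$-distance between Markov chains within a logarithmic factor.

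- **Instance-optimal online inference.** Theorems 4 and 5 give a confidence interval computed from running lag counts and one convex program. It is optimal on each instance up to $O(\log t_{\rm mix})$. This factor does not otherwise depend on the number of states, the features, the discount factor or the number of outliers.

- **The role of the horizon.** Estimators based on windows of $\ell<H$ transitions suffer an error of order $H^2m/(\ell n)$, so no robustification of the one-step estimating equation is optimal. Moreover, the optimal length can exceed the sum of the best clean error and the best contamination bias by a factor of nearly $\sqrt H$.

### 1.1 Related Works

For independent samples, Huber (1965) showed that a clipped likelihood ratio gives the optimal robust test. Hampel (1974) and Rieder (1994) developed the corresponding estimation theory. Our splitting of a divergence into a smooth part and a total variation part follows this tradition, and a closely related splitting appears in the analysis of private tests by Canonne et al. (2019). Our intervals use the bias-aware construction and duality argument of Donoho (1994) and Armstrong and Kolesár (2018).

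For dependent samples, Birgé (1983) studied tests that are robust to perturbations of a transition kernel. Künsch (1984) derived optimal bounded-influence estimators for autoregressions within a class based on fixed windows, and Martin and Yohai (1986) analyzed the effect of replacement outliers. Lovas and Tukora (2026) give median-of-means guarantees for mixing sequences. Without outliers, distinguishability is governed by the one-step Hellinger process (Jacod and Shiryaev, 2003). To our knowledge, no counterpart of that criterion was known for replacement outliers. Our proof borrows the coarse-to-fine order of coupling from Komlós, Major and Tusnády (1975) and a contraction step from Marton (1996).

In reinforcement learning, Zhang et al. (2022) studied corrupted independent transitions. Maity and Mitra (2025) analyzed TD learning with contaminated rewards on a trajectory. Maity and Mitra (2026) also allow corrupted states, with a minimax-optimal bias when only rewards are corrupted. Multi-step models are a known remedy for compounding errors (Asadi et al., 2019), while Cheikhi and Russo (2023) quantified the efficiency advantage of TD over Monte Carlo estimation.

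The work closest in aim is Liu et al. (2023). We allow a stronger adversary and more outliers, and we prove optimality. Their algorithm has two advantages over ours: it accepts unbounded rewards, and its memory depends on the number of features rather than the number of states.

### 1.2 Paper Organization and Notations

Section 2 introduces the model, and Section 3 states the multi-step criterion. Section 4 develops the online procedure, Section 5 studies the horizon, and Section 6 concludes. Proofs are given in the Appendix.

We write $[x]_\tau=\max\{-\tau,\min\{x,\tau\}\}$ and $a\wedge b=\min\{a,b\}$. The total variation distance is $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. For a power of two $K$, let $\mathcal K=\{1,2,4,\dots,K\}$ and $L=|\mathcal K|=1+\log_2K$. The constants $c,C$ are absolute. Constants hidden in asymptotic statements as $n\to\infty$ may depend on the instance.

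## 2 Policy Evaluation from a Contaminated Trajectory

A fixed policy generates records $X_1,\dots,X_n$. A record contains the state and, if rewards are random, the reward just received. The reward is therefore a known function $\mathcal R$ of the record. For a transition kernel $P$ and a discount factor $\gamma\in(0,1)$, the value function and the effective horizon are
$$V=(I-\gamma P)^{-1}\mathcal R,\qquad H=(1-\gamma)^{-1}.$$

We seek inference on a scalar $\vartheta(P)$. One example is the value $\nu^\top V$ under an initial distribution $\nu$. Another is $v^\top\theta^*$, where $\theta^*$ is the linear TD fixed point studied by Liu et al. (2023).

**Condition 1.** The records form a Markov chain on a standard Borel space. The initial law is arbitrary, and the kernels may depend on time.

**Condition 2.** We observe $Y_1,\dots,Y_n$, where $\#\{t:Y_t\ne X_t\}\le m$ for a known integer $m\ge1$.

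An *adversary* is any randomized rule that produces such a $Y$ from $X$. It may know the model and see the whole trajectory.

We set $X_t=Y_t=\partial$, a fixed symbol, for $t\notin\{1,\dots,n\}$. For a Markov law $P$, let $P_{k,t}(x)$ be the $k$-step forecast of $X_t$ given $X_{t-k}=x$, obtained by composing its kernels. For $t\le k$, this is the marginal law of $X_t$.

## 3 A Multi-Step Criterion for Robust Inference

For probability densities $p,q$ with respect to a common measure, define the clipped chi-square divergence
$$D_\tau(p,q)=\int\min\Big\{\frac{(q-p)^2}{p},\ \tau|q-p|\Big\}.$$
Given two Markov laws $P,Q$ and a lag $k\le m$, put
$$\tau_k=\frac{k}{4m},\qquad d_{k,t}=D_{\tau_k}\big(P_{k,t}(X_{t-k}),Q_{k,t}(X_{t-k})\big),\qquad \mathcal I_k(P,Q)=\frac1k\sum_{t=1}^n d_{k,t}.\tag{1}$$

To interpret (1), split the trajectory into $k$ interleaved subsequences. Each is a Markov chain, and on average it contains at most $m/k$ outliers, which calls for clipping at level $k/m$. The random variable $\mathcal I_k$ is the average clipped information in these subsequences.

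We call a power of two $K\le m$ *admissible* for $Q$ if either $K>m/2$, or
$$\mathrm{TV}\big(Q_{K,t}(x),Q_{K,t}(x')\big)\le\tfrac12\quad\text{for all }x,x'\text{ and all }t>K.\tag{2}$$
An admissible $K$ always exists.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Let $P,Q$ be two Markov laws, and let $K$ be admissible for $Q$.*

*(i) For every $\xi\in(0,1)$ there is a test such that, against every adversary,*
$$\mathbb P_Q(\text{reject }Q)\le\xi,\qquad \mathbb P_P\Big(\text{accept }Q,\ \max_{k\in\mathcal K}\mathcal I_k\ge64\log\frac L\xi+24\Big)\le\xi.$$

*(ii) Let $\mathcal E(P,Q)=\sum_{k\in\mathcal K}\mathbb E_P[1\wedge\mathcal I_k]$. There is an adversary that turns a trajectory drawn from $Q$ into a sequence $Y$ with*
$$\mathrm{TV}\big(\mathrm{Law}(Y),P\big)\le C\sqrt{\mathcal E(P,Q)}.$$
*This adversary looks fewer than $K$ steps ahead.*

Part (ii) is the main assertion. If no dyadic lag carries appreciable clipped information, a trajectory from $Q$ can be disguised as a clean trajectory from $P$, and no statistic of any order detects the change.

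Two classical results appear, up to constants, when $K=1$. For independent and identically distributed records, the criterion is whether $nD_{1/(4m)}(p,q)$ is large, and the test is of Huber's type. For $m=1$, the variable $\mathcal I_1$ is comparable to the Hellinger process.

**Remark 1 (The logarithmic gap).** The maximum in (i) cannot be replaced by a sum. For two deterministic sequences that differ in $m$ places, viewed as laws with independent records, every $\mathcal I_k$ equals $1/2$. Yet the adversary can turn one sequence into the other.

Nor can the sum in (ii) be replaced by a maximum. Let a block of scale $\ell$ consist of a fresh fair sign repeated $\ell$ times, followed by $\ell$ copies of the same sign under $P$, or of the opposite sign under $Q$. For dyadic $k$ and $\ell$, it contributes $k/(2m)$ to $\mathcal I_k$ if $k\le\ell$, and zero otherwise. Take $m=4^j$ and concatenate $\lceil3m/(j\ell)\rceil$ blocks of each scale $\ell=1,2,\dots,2^{j-1}$. Then $\max_k\mathcal I_k\le6/j$. The two supports are at Hamming distance at least $3m$, so a perfect test exists.

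Theorem 1 yields finite-sample confidence sets for any functional, with no restriction on the tails of the rewards.

**Corollary 2.** *Let $\mathcal M$ be a finite class of Markov laws, and let $K$ be the largest power of two not exceeding $m$. There is a confidence set for $\vartheta$ with coverage $1-\xi$ under every $P\in\mathcal M$ and every adversary. With probability at least $1-\xi$, it is contained in*
$$\Big\{\vartheta(Q):Q\in\mathcal M,\ \max_k\mathcal I_k(P,Q)<64\log\frac{L|\mathcal M|}{\xi}+24\Big\}.$$
*Conversely, on clean data from $P$, any set with this coverage contains a given $\vartheta(Q)$, $Q\in\mathcal M$, with probability at least $1-\xi-C\sqrt{\mathcal E(P,Q)}$.*

For stationary processes, the smallest long-run fraction of records that must be changed to turn one process into another is the distance $\bar d$ of Ornstein (1973). Even between Markov chains it need not be attained by a Markov coupling (Ellis, 1976). Our construction approximates it using only repeated squaring of the transition matrices.

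**Corollary 3.** *Let $P,Q$ be stationary finite Markov chains, and let $K$ be any power of two satisfying (2). Let $\epsilon_k$ be the total variation distance between their laws of $(X_1,X_{1+k})$. Then*
$$\tfrac12\max_{k\in\mathcal K}\epsilon_k\le\bar d(P,Q)\le40\sum_{k\in\mathcal K}\epsilon_k.$$

## 4 Online Estimation and Statistical Inference

Corollary 2 pays for the size of the model class. We now remove this cost for finite Markov reward processes and give an efficient algorithm.

**Condition 3.** The records take $N$ values and form a stationary chain with transition matrix $P\in\mathcal P$. The model $\mathcal P$ consists of irreducible aperiodic transition matrices and is relatively open in an affine space with direction space $\mathcal T$.

The members of $\mathcal P$ then have a common support. The unrestricted model on a given transition graph satisfies Condition 3. So does the usual model with an unknown joint law of the reward and the next state, on a given finite support.

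**Condition 4.** The functional $\vartheta$ is twice continuously differentiable on $\mathcal P$, and its derivative $\dot\vartheta$ is nonzero. Moreover, $m=m_n=o(n)$, while $K$ is fixed.

Both targets of Section 2 are smooth in $P$. Let $\mu$ be the stationary law of $P$, and let $t_{\rm mix}(P)$ be the least $k$ with $\max_{x,x'}\mathrm{TV}(P^k(x,\cdot),P^k(x',\cdot))<1/2$.

### 4.1 The Multi-Step Estimator

The derivative of $P^k$ in a direction $E\in\mathcal T$ is given by
$$\dot P_1[E]=E,\qquad \dot P_{2k}[E]=\dot P_k[E]P^k+P^k\dot P_k[E].$$
Consider collections $\psi=(\psi_k)_{k\in\mathcal K}$, where $\psi_k(x,y)$ vanishes whenever $P^k(x,y)=0$. Define
$$\|\psi_k\|_k^2=\sum_{x,y}\mu(x)P^k(x,y)\psi_k(x,y)^2,\qquad \|\psi\|_{n,m}^2=\frac1n\sum_k k\|\psi_k\|_k^2+\frac{m^2}{n^2}\max_k\|\psi_k\|_\infty^2.$$
The difficulty of the instance will be measured by
$$\Omega(P)=\min\Big\{\|\psi\|_{n,m}:\ \sum_k\sum_{x,y}\mu(x)\dot P_k[E](x,y)\psi_k(x,y)=\dot\vartheta[E]\ \text{ for all }E\in\mathcal T\Big\}.\tag{3}$$

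After squaring the objective, this is a convex quadratic program with at most $LN^2+1$ variables and a unique solution. Its Karush–Kuhn–Tucker conditions show that, for some $E\in\mathcal T$ and $b>0$,
$$\psi_k(x,y)=\Big[\frac{\dot P_k[E](x,y)}{k\,P^k(x,y)}\Big]_b .$$
Thus the $k$-step score is divided by $k$, and all lags are clipped at one common level.

**Algorithm 1 (Multi-step robust policy evaluation).**

1. As records arrive, keep the last $K$ of them and update the counts of the pairs $(Y_{t-k},Y_t)$ for $k\in\mathcal K$.
2. When an interval is requested, project the empirical one-step transition matrix orthogonally onto the affine hull of $\mathcal P$, obtaining $\widehat P$. If $\widehat P\notin\mathcal P$, report $\mathbb R$.
3. Solve (3) at $\widehat P$, obtaining $\widehat\psi$, and compute
$$\widehat\vartheta=\vartheta(\widehat P)+\frac1n\sum_k\sum_{t=k+1}^n\Big\{\widehat\psi_k(Y_{t-k},Y_t)-\sum_y\widehat P^k(Y_{t-k},y)\widehat\psi_k(Y_{t-k},y)\Big\}.$$
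4. Let $z$ be the $(1-\xi/2)$ standard normal quantile. With norms evaluated at $\widehat P$, report $\widehat\vartheta\pm\widehat w$, where
$$\widehat w=z\sum_k\sqrt{\frac kn}\,\|\widehat\psi_k\|_k+\frac{9m}{n}\sum_k\|\widehat\psi_k\|_\infty .$$

Each record updates $L$ counters, and Steps 2–4 use only those counters.

### 4.2 Bahadur Representation and Instance Optimality

We call a sequence of intervals *honest* if its asymptotic coverage is at least $1-\xi$, uniformly over adversaries and over compact subsets of $\mathcal P$.

**Theorem 4.** *Suppose that Conditions 2–4 hold. Let the true matrices $P_n$ converge in $\mathcal P$, and let the adversaries be arbitrary. Then*
$$\widehat\vartheta-\vartheta(P_n)=\sum_kM_k(\widehat\psi_k)+B_n+O_{\mathbb P}\Big(\frac1n+\frac{m^2}{n^2}\Big),\qquad |B_n|\le\frac{8m}{n}\sum_k\|\widehat\psi_k\|_\infty,\tag{4}$$
*where*
$$M_k(f)=\frac1n\sum_{t>k}\big\{f(X_{t-k},X_t)-\mathbb E[f(X_{t-k},X_t)\mid X_{t-k}]\big\}$$
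*is regarded as a random linear functional of $f$. The intervals of Algorithm 1 are honest, and*
$$\widehat w\le\big(z\sqrt L+9L+o_{\mathbb P}(1)\big)\,\Omega(P_n).$$

**Theorem 5.** *Suppose that Conditions 2–4 hold, $\xi\le1/8$ and $K\ge t_{\rm mix}(P)$. Every honest sequence of intervals $I_n$, online or offline, satisfies*
$$\liminf_{n\to\infty}\mathbb P_P\big(|I_n(X)|\ge c\,\Omega(P)\big)\ge\tfrac12 .$$

The lower bound holds at the given $P$, even when no outlier is actually present. If $K$ is the first power of two above $t_{\rm mix}$, the two theorems determine the optimal length within a factor $O(\log(2t_{\rm mix}))$, whose constant depends only on $\xi$. Coverage holds for every $K$, and overestimating $t_{\rm mix}$ affects the guarantee only through $\log K$.

## 5 The Role of the Horizon

We first bound $\Omega$ for the value of a policy.

**Proposition 6.** *Let $\vartheta(P)=\nu^\top V$, where $|\mathcal R|\le1$ and $\nu\le\kappa\mu$. If $K\ge H$, then*
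$$\Omega(P)\le3\kappa\Big(\sqrt{\frac{H^3}{n}}+\frac{Hm}{n}\Big).$$

The first term has the usual minimax dependence on the horizon (Azar, Munos and Kappen, 2013). It dominates until the number of outliers reaches $\sqrt{nH}$. The next result shows that short windows cannot attain the second term.

**Theorem 7.** *Let $P_q$ be the stationary chain on $\{-1,+1\}$ with switching probability $q$. Let $\mathcal R(x)=x$ and $\vartheta=V(+1)$. Fix $\gamma\ge1/2$ and an integer $1\le\ell<H$, and suppose that $\sqrt n=o(m)$ and $m=o(n)$. Let $\widetilde\vartheta$ depend on $Y$ only through the counts of words of length $\ell+1$. Then there are $q_n\in\{H^{-1},H^{-1}+m/(2\ell n)\}$ and adversaries such that*
$$\liminf_{n\to\infty}\mathbb P\Big(|\widetilde\vartheta-\vartheta(P_{q_n})|\ge\frac{H^2m}{20\,\ell n}\Big)\ge\tfrac12 .$$

The case $\ell=1$ covers least-squares TD, model-based estimators, and the root of any Huberized one-step estimating equation. For the same chains $\kappa=2$, so Algorithm 1 with $H\le K<2H$ has half-length $O(H\log H\cdot m/n)$.

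One might hope to combine the clean error of TD with the smallest attainable bias per outlier. The following example shows that this is impossible.

Let $H\ge4$ be an integer. The chain leaves a waiting state with probability $1/2$ at each step, runs through three phases, and returns.

1. For $H$ steps it carries a fair sign $A$.
2. For one step it carries a sign $B$ with $\mathbb E[B\mid A]=\rho_1A$.
3. For $H$ steps it carries a sign $S$ with $\mathbb E[S\mid B]=\rho_2B$.

A record shows the phase, the time within it and the current sign. The reward is $S$ in the third phase and zero otherwise. The unknown parameters are $\rho_1,\rho_2\in(0,1)$, and $\nu$ is uniform on the first-phase records with sign $+1$.

**Proposition 8.** *In this model, take $\vartheta=\nu^\top V$, $\rho_1=\rho_2=H^{-1/2}$, $K\ge H$ and $\xi\le1/8$.*

*(a) Without outliers, the one-step plug-in estimator has asymptotic standard deviation at most $CH/\sqrt n$.*

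*(b) For $m\ge\sqrt{nH}$, we have $\Omega\le CHm/n$.*

*(c) For $m=\lceil\sqrt n\rceil$, every honest interval has length at least $cH^{3/2}/\sqrt n$ on clean data, with asymptotic probability at least $1/2$.*

At $m=\sqrt n$, the expressions in (a) and (b) are both of order $H/\sqrt n$. The lower bound in (c) is larger by a factor $\sqrt H$.

## 6 Concluding Remarks

Under replacement outliers, transitions at dyadic lags take over the role that one-step transitions play for clean Markov data. This gives a general testing criterion and an online method for policy evaluation that is nearly optimal on every finite instance.

Three limitations remain. We do not know whether an efficient algorithm can remove the logarithmic factor between Theorems 4 and 5. Our lower bounds use an adversary that alters states and looks ahead, so shorter intervals may be possible against a strictly causal or reward-only adversary. Finally, Theorem 1 and Corollary 2 allow general state spaces and heavy tails, but the efficient procedure requires finitely many record values and has an asymptotic guarantee.

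## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Asadi, K., Misra, D., Kim, S. and Littman, M. L. (2019). Combating the compounding-error problem with a multi-step model. arXiv:1905.13320.

Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91.

Birgé, L. (1983). Robust testing for independent non identically distributed variables and Markov chains. In *Specifying Statistical Models*. Springer.

Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Mach. Learn.* 22.

Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*.

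Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Ellis, M. H. (1976). The $\bar d$-distance between two Markov processes cannot always be attained by a Markov joining. *Israel J. Math.* 24.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.

Künsch, H. (1984). Infinitesimal robustness for autoregressive processes. *Ann. Statist.* 12.

Liu, W., Tu, J., Chen, X. and Zhang, Y. (2023). Online estimation and inference for robust policy evaluation in reinforcement learning. arXiv:2310.02581.

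Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Maity, S. and Mitra, A. (2025). Adversarially-robust TD learning with Markovian data: finite-time rates and fundamental limits. *AISTATS*. arXiv:2502.04662.

Maity, S. and Mitra, A. (2026). Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822.

Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. *Ann. Statist.* 14.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24.

Ornstein, D. S. (1973). An application of ergodic theory to probability theory. *Ann. Probab.* 1.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Mach. Learn.* 3.

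Zhang, X., Chen, Y., Zhu, X. and Sun, W. (2022). Corruption-robust offline reinforcement learning. *AISTATS*.

## 7 Appendix

On standard Borel spaces, densities, conditional laws and maximal couplings of kernels can be chosen jointly measurable. We fix such versions throughout.

### 7.1 Technical Lemmas

**Lemma 1.** *Let $0<\tau\le1/2$ and $D=D_\tau(p,q)$. Then $D\le2\tau$, and the following hold.*

*(a) There is a function $f$ with $|f|\le2\tau$, $\mathbb E_qf=0$, $\mathbb E_pf=D$ and $\max\{\mathbb E_pf^2,\mathbb E_qf^2\}\le2D$.*

*(b) If $|\varphi|\le\tau$, then $|\mathbb E_p\varphi-\mathbb E_q\varphi|\le D+\frac14\mathbb E_p\varphi^2$.*

*(c) There is a probability density $r$ with $\mathrm{KL}(r\|p)\le D$ and $\mathrm{TV}(r,q)\le D/\tau$.*

*Proof.* Clearly $D\le\tau\int|q-p|\le2\tau$. Put $g=[q/p-1]_\tau$, with $g=\tau$ where $p=0$. Then $D=\int g(q-p)=\int|g||q-p|$. Since $|g|p\le|q-p|$, we also have $\mathbb E_pg^2\le D$.

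For (a), take $f=\mathbb E_qg-g$. Its bound and its two means are immediate. Moreover,
$$\mathbb E_pf^2=\mathrm{Var}_p(g)+D^2\le2D,\qquad \mathbb E_qf^2\le\mathbb E_pg^2+\int g^2|q-p|\le(1+\tau)D.$$

For (b), note that $|\varphi||q-p|$ is at most both $\tau|q-p|$ and $(q-p)^2/p+\varphi^2p/4$. Integrate the smaller bound.

For (c), let $e=\int|q-p-gp|$. The integrand vanishes where $g$ is unclipped and is at most $|q-p|$ elsewhere, so $e\le D/\tau$. Since $\int(q-p)=0$, we have $|\mathbb E_pg|\le e$. The function $r=(1+g-\mathbb E_pg)p$ is a probability density because $2\tau\le1$. It satisfies $\int|q-r|\le2e$ and $\mathrm{KL}(r\|p)\le\int(r-p)^2/p=\mathrm{Var}_p(g)\le D$. ∎

The next lemma shows that if two consecutive forecasts are close, then so are the laws of the midpoint given the endpoint.

**Lemma 2 (Bridge inequality).** *Let $p(dy,dz)=p_1(dy)p_2(dz\mid y)$, and define $q$ similarly. Write $p^z,q^z$ for the conditional laws of $y$ given $z$. For $0<\tau\le1/2$, set*
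$$D_1=D_\tau(p_1,q_1),\qquad D_2=\mathbb E_{y\sim p_1}D_\tau\big(p_2(\cdot\mid y),q_2(\cdot\mid y)\big).$$
*Then $B:=\mathbb E_{z\sim p}D_\tau(p^z,q^z)\le10(D_1+D_2)$.*

*Proof.* For each $z$, let $\varphi(\cdot,z)$ be half of the function given by Lemma 1(a) for $(p^z,q^z)$. Then
$$|\varphi|\le\tau,\qquad\mathbb E_q\varphi=0,\qquad\mathbb E_p\varphi=B/2,\qquad\mathbb E_p\varphi^2\le B/2.$$
Let $h(dy,dz)=p_1(dy)q_2(dz\mid y)$. Apply Lemma 1(b) conditionally on $y$, first to $\varphi$ and then to $\varphi^2$. This gives
$$\mathbb E_p\varphi-\mathbb E_h\varphi\le D_2+B/8,\qquad \mathbb E_h\varphi^2\le\mathbb E_p\varphi^2+D_2+\tfrac14\mathbb E_p\varphi^4\le B+D_2.$$
Next apply Lemma 1(b) to $(p_1,q_1)$ and the function $y\mapsto\int\varphi(y,z)q_2(dz\mid y)$. By Jensen's inequality,
$$\mathbb E_h\varphi-\mathbb E_q\varphi\le D_1+\tfrac14\mathbb E_h\varphi^2\le D_1+\tfrac14(B+D_2).$$
Adding the two differences yields $B/2\le D_1+\frac54D_2+\frac38B$, which proves the claim. ∎

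We also use a standard domination argument of Lenglart's type.

**Lemma 3.** *Let $\eta_i\ge0$ and $0\le\zeta_i\le1$ be finite sequences adapted to $(\mathcal G_i)$, with $\mathbb E[\eta_i\mid\mathcal G_{i-1}]\le10\,\mathbb E[\zeta_i\mid\mathcal G_{i-1}]$. Then $\mathbb E[1\wedge\sum_i\eta_i]\le21\,\mathbb E[1\wedge\sum_i\zeta_i]$.*

*Proof.* Let $\sigma$ be the first index at which the partial sum of the $\zeta_i$ exceeds one, with $\sigma=\infty$ if there is none. Write $U=1\wedge\sum_i\zeta_i$. Then $\mathbf 1\{\sigma<\infty\}\le U$ and $\sum_{i\le\sigma}\zeta_i\le2U$. Since $\{i\le\sigma\}\in\mathcal G_{i-1}$,
$$\mathbb E\Big[1\wedge\sum_i\eta_i\Big]\le\mathbb P(\sigma<\infty)+\mathbb E\sum_{i\le\sigma}\eta_i\le\mathbb EU+10\,\mathbb E\sum_{i\le\sigma}\zeta_i\le21\,\mathbb EU.\qquad∎$$

**Lemma 4.** *Suppose that Conditions 3 and 4 hold, and put $\varrho_n=n^{-1/2}+m/n$. On a neighborhood of any $P\in\mathcal P$, uniformly in $n$ and $m$:*

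*(a) $\Omega\asymp\varrho_n$, and the solution of (3) satisfies $\max_k\|\psi_k\|_\infty\asymp1$.*

*(b) $|\Omega(P')-\Omega(P'')|=O(\varrho_n\|P'-P''\|)$.*

*In addition, if $P_n'\to P$ and $m/\sqrt n$ has a finite limit, then the solutions at $P_n'$ converge to a point that depends only on $P$ and that limit.*

*Proof.* The weights $\mu(x)P^k(x,y)$ are smooth and locally bounded below on their common support. Hence $\|\psi\|_{n,m}\asymp\varrho_n\max_k\|\psi_k\|_\infty$.

The linear constraint in (3) depends smoothly on $P$ and has a nonzero right side. Since $\dot P_1[E]=E$, it has full rank in $\psi_1$ alone. Thus bounded feasible points exist, and all feasible points are bounded away from zero. This proves (a).

A bounded feasible point at $P'$ becomes feasible at $P''$ after a change of size $O(\|P'-P''\|)$ in $\psi_1$. This proves (b).

For the last claim, the functions $n\|\psi\|_{n,m}^2$ converge locally uniformly to a strictly convex function. By the same adjustment of $\psi_1$, every limit point of the solutions minimizes this function under the limiting constraint. That minimizer is unique. ∎

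### 7.2 Proof of Results in Section 3

**Proof of Theorem 1(i).** Let $f_{k,t}(x,\cdot)$ be the function of Lemma 1(a) for $(P_{k,t}(x),Q_{k,t}(x))$ and $\tau_k$. Define
$$W_k(X)=\frac1k\sum_{t=1}^n\Big\{f_{k,t}(X_{t-k},X_t)-\frac{d_{k,t}}2\Big\},$$
and define $W_k(Y)$ by evaluating the same function at $Y$. Every summand lies in $[-3\tau_k,2\tau_k]$, and at most $2m$ summands are affected by outliers. Therefore
$$|W_k(Y)-W_k(X)|\le\frac{10m\tau_k}{k}<3.\tag{5}$$

We use $e^x\le1+x+x^2$ for $|x|\le1$. Abbreviating $f=f_{k,t}(X_{t-k},X_t)$ and $d=d_{k,t}$, Lemma 1(a) gives
$$\mathbb E_Q[e^{(f-d/2)/8}\mid X_{t-k}]\le1,\qquad \mathbb E_P[e^{-(f-3d/4)/8}\mid X_{t-k}]\le1.$$
Along each residue class modulo $k$, the products of these factors are supermartingales. Jensen's inequality over the $k$ classes yields
$$\mathbb E_Qe^{W_k(X)/8}\le1,\qquad\mathbb E_Pe^{-(W_k(X)-\mathcal I_k/4)/8}\le1.$$

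Put $\lambda=\log(L/\xi)$, and reject $Q$ when $\max_kW_k(Y)>8\lambda+3$. By (5), Markov's inequality and a union bound, this has probability at most $\xi$ under $Q$. Under $P$, with probability at least $1-\xi$, we have $W_k(X)>\mathcal I_k/4-8\lambda$ for all $k$. On that event, $\mathcal I_k\ge64\lambda+24$ forces rejection. ∎

**Proof of Theorem 1(ii).** We construct a sequence $Z$ that is close to $P$ in law and close to a trajectory from $Q$ in Hamming distance.

*Step 1: the order of generation.* Fix a shift $u\in\{0,\dots,K-1\}$, and assign a level to each $t\in\{1,\dots,n\}$.

- If $K$ divides $t-u$, then $t$ has level $K$ and one parent, $t-K$.
- Otherwise $t-u$ is an odd multiple of a unique $k\in\mathcal K$ with $k<K$. Then $t$ has level $k$ and two parents, $t-k$ and $t+k$.

Visit the blocks $(u+(j-1)K,u+jK]$ from left to right. Within a block, visit the times in order of decreasing level. Every parent inside $\{1,\dots,n\}$ is visited before its child, and the parents are the nearest previously visited times.

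By the Markov property, the law of $X_t$ given the previously visited records depends only on its parents. Denote this kernel by $p_t$ under $P$ and by $q_t$ under $Q$. For a path $x$ and a time $t$ of level $k$, put
$$b_t(x)=D_{\tau_k}\big(p_t(x),q_t(x)\big),\qquad G(x)=\sum_tb_t(x).$$

*Step 2: the choice of shift.* Let $G_k$ be the part of $G$ from level $k$, and let $S_k=\sum_{t\equiv u\ (\mathrm{mod}\ k)}d_{k,t}$. Then $G_K=S_K$.

For $k<K$, list the times of level $k$ as $t_1<t_2<\cdots$. They are $2k$ apart. Set
$$\eta_i=b_{t_i}(X),\qquad\zeta_i=d_{k,t_i}+d_{k,t_i+k},\qquad\mathcal G_i=\sigma(X_s:s\le t_i+k),$$
where $t_0=t_1-2k$ and $d_{k,t}=0$ for $t>n$. We have $\zeta_i\le4\tau_k\le1$ and $\sum_i\zeta_i\le S_k$.

Apply Lemma 2 to $(X_{t_i},X_{t_i+k})$ given $X_{t_i-k}$. It gives $\mathbb E_P[\eta_i\mid\mathcal G_{i-1}]\le10\,\mathbb E_P[\zeta_i\mid\mathcal G_{i-1}]$. Lemma 3 then yields
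$$\mathbb E_P[1\wedge G_k]\le21\,\mathbb E_P[1\wedge S_k].$$
The average of $S_k$ over $u$ is $\mathcal I_k$. Since $x\mapsto1\wedge x$ is concave and subadditive on $[0,\infty)$, some shift satisfies
$$\mathbb E_P[1\wedge G]\le21\,\mathcal E(P,Q).\tag{6}$$
Fix this shift.

*Step 3: the coupling.* Let $X'$ be drawn from $Q$. We generate $Z$ in the order of Step 1. Call $t$ *active* if the sum of $b_s(Z)$ over the times visited up to and including $t$ is at most one. This is decided before $Z_t$ is drawn.

If $t$ is active, let $r_t$ be the law from Lemma 1(c) for $(p_t(Z),q_t(Z))$, with the threshold of its level. Otherwise let $r_t=p_t(Z)$. Given $X'_t$, draw $Z_t$ according to a maximal coupling of $q_t(X')$ and $r_t$.

The earlier values of $Z$ depend only on previously visited values of $X'$ and on independent randomness. Given the joint past, $X'_t$ therefore has law $q_t(X')$, and $Z_t$ has law $r_t$.

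*Step 4: closeness in law.* Let $R$ be the law of $Z$, and put $\varepsilon=\mathbb E[1\wedge G(Z)]$. By the definition of activity,
$$\mathbb E\sum_{t\text{ active}}b_t(Z)\le\varepsilon,\qquad\mathbb P(\text{some time is inactive})\le\varepsilon.\tag{7}$$
The chain rule and Lemma 1(c) give $\mathrm{KL}(R\|P)\le\varepsilon$. The variational inequality for relative entropy gives
$$2\varepsilon\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^{2(1\wedge G)}\le\varepsilon+(e^2-1)\,\mathbb E_P[1\wedge G].$$
Together with (6) and Pinsker's inequality, this shows that
$$\varepsilon\le147\,\mathcal E(P,Q),\qquad\mathrm{TV}(R,P)\le\sqrt\varepsilon.\tag{8}$$

*Step 5: closeness in Hamming distance.* Call $t$ a *mismatch* if $Z_t\ne X'_t$, and a *fresh* mismatch if the two paths also agree at its parents. By Lemma 1(c), an active time of level $k$ is a fresh mismatch with conditional probability at most $4m\,b_t(Z)/k$.

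Starting from a mismatch below level $K$, move to a mismatched parent until reaching a fresh mismatch or level $K$. Levels increase strictly along the way. If the final level is $k$, the distance traveled is less than $k$. Consequently,
$$\#\{t:Z_t\ne X'_t\}\le2K\cdot\#\{\text{mismatches of level }K\}+\sum_{k<K}2k\cdot\#\{\text{fresh mismatches of level }k\}.\tag{9}$$
Restricted to active times, the last sum has expectation at most $8m\varepsilon$, by (7). It remains to treat level $K$.

If $K>m/2$, the first mismatch of level $K$ is necessarily fresh. An active one occurs with probability at most $4m\varepsilon/K\le8\varepsilon$.

If (2) holds, let $a_t$ be the probability that a time $t$ of level $K$ is an active mismatch, with $a_t=0$ for $t\le0$. Activity of $t$ implies activity of all earlier visited times. The triangle inequality for total variation gives
$$a_t\le\frac{4m}{K}\mathbb E\big[b_t(Z)\mathbf 1\{t\text{ active}\}\big]+\tfrac12a_{t-K}.$$
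Summing yields $2K\sum_ta_t\le16m\varepsilon$.

In both cases, (7), (9) and Markov's inequality show that
$$\mathbb P\big(\#\{t:Z_t\ne X'_t\}>m\big)\le25\varepsilon.$$

The adversary outputs $Z_t$ until it has made $m$ changes, and outputs $X'_t$ afterwards. It only needs to see the current block. Its output differs from $Z$ with probability at most $25\varepsilon\le25\sqrt\varepsilon$, so (8) completes the proof. ∎

**Proof of Corollary 2.** Retain $Q\in\mathcal M$ if the test of Theorem 1(i), at level $\xi/|\mathcal M|$, does not reject it against any member of $\mathcal M$. Report the values $\vartheta(Q)$ of the retained models. A union bound over the alternatives proves coverage. A union bound over $Q$, each tested against the true $P$, proves the inclusion. For the converse, apply the coverage requirement under $Q$ to the adversary of Theorem 1(ii). ∎

**Proof of Corollary 3.** Recall that $\bar d$ is the limit of $n^{-1}$ times the least expected Hamming distance between the two trajectories. A changed record affects at most two pairs at lag $k$, so $\epsilon_k\le2\bar d$.

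For the upper bound, run Step 3 with $r_t=p_t(Z)$ at all times, so that $Z$ has law $P$. The triangle inequality gives
$$\mathbb E_{x\sim\mu}\mathrm{TV}\big(P^k(x,\cdot),Q^k(x,\cdot)\big)\le2\epsilon_k.$$
Since $D_\tau/\tau\to2\,\mathrm{TV}$ as $\tau\downarrow0$, Lemma 2 also holds for total variation. A fresh mismatch at level $k<K$ therefore has probability at most $40\epsilon_k$. By the recursion in Step 5, a mismatch at level $K$ has probability at most $4\epsilon_K$.

There are $n/(2k)+O(1)$ times of level $k<K$ and $n/K+O(1)$ times of level $K$. Substitute these bounds into (9), divide by $n$, and let $n\to\infty$. ∎

### 7.3 Proof of Results in Section 4

**Proof of Theorem 4.** Since $P_n$ converges in $\mathcal P$, the chains are uniformly geometrically ergodic. The clean pair frequencies have error $O_{\mathbb P}(n^{-1/2})$, and contamination changes them by $O(m/n)$. Hence $\widehat P-P_n=O_{\mathbb P}(\varrho_n)$. By Lemma 4, $\widehat\psi=O_{\mathbb P}(1)$ and $\Omega(\widehat P)/\Omega(P_n)\to1$ in probability. The bound on $\widehat w$ follows from the Cauchy–Schwarz inequality.

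Keeping $\widehat P$ and $\widehat\psi$ fixed, replace $Y$ by $X$ in the definition of $\widehat\vartheta$. At lag $k$ this changes at most $2m$ summands, each by at most $4\|\widehat\psi_k\|_\infty$. The resulting difference is $B_n$. The remaining correction at lag $k$ equals
$$M_k(\widehat\psi_k)+\sum_{x,y}\widehat\mu_k(x)\,(P_n^k-\widehat P^k)(x,y)\,\widehat\psi_k(x,y),\qquad \widehat\mu_k(x)=\frac1n\#\{t\le n-k:X_t=x\}.$$
The vector $\widehat\mu_k$ is within $O_{\mathbb P}(\varrho_n)$ of the stationary law of $\widehat P$. Expand $P_n^k$ around $\widehat P$, and use the constraint in (3) with $E=P_n-\widehat P$. The second terms then sum to
$$\dot\vartheta_{\widehat P}[P_n-\widehat P]+O_{\mathbb P}(\varrho_n^2)=\vartheta(P_n)-\vartheta(\widehat P)+O_{\mathbb P}(\varrho_n^2).$$
This proves (4).

For fixed $f$, the variable $M_k(f)$ is a sum of $k$ martingales, one for each residue class. Thus
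$$\mathrm{Var}\,M_k(f)\le\frac kn\|f\|_k^2.\tag{10}$$
In particular, the linear functional $M_k$ on a finite-dimensional space has norm $O_{\mathbb P}(n^{-1/2})$.

To prove honesty, it suffices to consider subsequences along which $P_n$ converges and $m/\sqrt n$ has a limit in $[0,\infty]$.

If the limit is infinite, the stochastic term and the remainder in (4) are $o_{\mathbb P}(m/n)$. By Lemma 4(a), they are absorbed by the difference between the constants $9$ in $\widehat w$ and $8$ in (4). Coverage then tends to one.

If the limit is finite, Lemma 4 gives $\widehat\psi\to\psi^*$ in probability for a deterministic $\psi^*\ne0$. Therefore
$$\sqrt n\sum_kM_k(\widehat\psi_k)=\sqrt n\sum_kM_k(\psi_k^*)+o_{\mathbb P}(1).$$
By the central limit theorem for bounded functions of uniformly geometrically ergodic chains, this converges to a centered normal law, possibly degenerate. By (10), its standard deviation is at most $\sum_k\sqrt k\|\psi_k^*\|_k$, which is positive. The remainder in (4) is $o_{\mathbb P}(n^{-1/2})$, so the limiting coverage is at least $1-\xi$. ∎

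**Proof of Theorem 5.** By duality for the minimum-norm problem (3), there is $E\in\mathcal T$ such that $\dot\vartheta[E]=\Omega(P)$ and
$$\sum_k\sum_{x,y}\mu(x)\dot P_k[E](x,y)\psi_k(x,y)\le\|\psi\|_{n,m}\quad\text{for every }\psi.\tag{11}$$
Using only $\psi_1$ in (11) shows that $E=O(\varrho_n)$.

Put $s_k=\dot P_k[E]/P^k$ entrywise on the support of $P^k$, and let $\omega_k(x)=\min\{x^2,\tau_k|x|\}$ with $\tau_k=k/(4m)$. Define
$$T=\sum_k\frac nk\sum_{x,y}\mu(x)P^k(x,y)\,\omega_k\big(s_k(x,y)\big).$$
Take $\psi_k=(n/k)[s_k]_{\tau_k}$ in (11). The left side is $T$, and $\|\psi\|_{n,m}^2\le T+1/16$. Hence $T^2\le T+1/16$, and so $T\le2$.

Let $a\in(0,1)$ be an absolute constant, chosen below, and put $Q=P+aE$. For large $n$, the matrix $Q$ belongs to $\mathcal P$ and satisfies (2). Entrywise on the support,
$$Q^k/P^k-1=as_k+O(\varrho_n^2).$$
We have $\omega_k(x+y)\le4\omega_k(x)+4\omega_k(y)$ and $\omega_k(ax)\le a\,\omega_k(x)$. The remainder therefore contributes to $\mathbb E_P\mathcal I_k$ at most
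$$O\big(\min\{n\varrho_n^4,\ n\varrho_n^2/m\}\big)=o(1).$$
Here the first bound is used for $m\le\sqrt n$ and the second for $m>\sqrt n$. The terms with $t\le k$ compare the two stationary laws and also contribute $o(1)$.

Apply Theorem 1(ii) with $K$ if $K\le m$, and otherwise with the largest power of two not exceeding $m$. In both cases,
$$\mathcal E(P,Q)\le4aT+o(1)\le8a+o(1).$$
For a sufficiently small $a$, a contaminated trajectory from $Q$ is thus within total variation $1/4$ of a clean trajectory from $P$. On clean data from $P$, an honest interval contains both $\vartheta(P)$ and $\vartheta(Q)$ with probability at least $3/4-2\xi-o(1)$. Finally,
$$\vartheta(Q)-\vartheta(P)=a\,\Omega(P)+O(\varrho_n^2)=(a+o(1))\,\Omega(P).\qquad∎$$

### 7.4 Proof of Results in Section 5

**Proof of Proposition 6.** We use the identity
$$(I-\gamma P)^{-1}=(I-\gamma^KP^K)^{-1}\prod_{k\in\mathcal K,\ k<K}(I+\gamma^kP^k).$$
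The product rule gives $\dot\vartheta[E]=\sum_k\alpha_k^\top\dot P_k[E]\beta_k$. Here $\alpha_k^\top$ is $\gamma^k\nu^\top$ times the factors to the left of $\dot P_k[E]$, and $\beta_k$ is the product of the factors to its right applied to $\mathcal R$. Hence $\psi_k(x,y)=\alpha_k(x)\beta_k(y)/\mu(x)$, restricted to the support of $P^k$, is feasible in (3).

Each factor is a positive multiple of a stochastic matrix that preserves $\mu$, and the product of these multiples is $H$. Since $\nu\le\kappa\mu$ and $|\mathcal R|\le1$,
$$\|\psi_k\|_\infty\le\frac{\kappa H\gamma^k}{1+\gamma^k}\quad(k<K),\qquad\|\psi_K\|_\infty\le\frac{\kappa H\gamma^K}{1-\gamma^K}.$$
Because $\gamma^K\le e^{-1}$, we get $\|\psi_k\|_\infty\le2\kappa H\gamma^k$ for all $k\in\mathcal K$. Also $\sum_{k\in\mathcal K}k\gamma^{2k}\le2\sum_{j\ge1}\gamma^j\le2H$. Therefore $\Omega^2\le4\kappa^2H^2(2H/n+m^2/n^2)$. ∎

**Proof of Theorem 7.** Put $q=1/H$ and $q'=q+m/(2\ell n)$. Draw independent trajectories from $P_q$ and $P_{q'}$. We show that, with probability tending to one, each can be changed in at most $m$ places so that their word counts agree exactly. Each adversary can simulate the other trajectory privately.

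Consider the de Bruijn graph whose vertices are sign words of length $\ell$ and whose edges are words of length $\ell+1$. Its only loops are the two constant words.

Keep the first $n-\lceil3m/4\rceil$ records of each trajectory, and overwrite the first and last $\ell$ of these by $+1$. The two prefixes are now closed walks of equal length, based at the all-plus vertex. Their edge counts $F,F'$ are integer circulations with equal total mass.

A word with $j$ switches has probability $\frac12q^j(1-q)^{\ell-j}$. Since $\ell q<1$, its derivative in $q$ is positive for $j\ge1$ and negative for $j=0$. The counts fluctuate by $O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(m)$. With probability tending to one, $F'-F$ is therefore negative on the two loops and positive on all other edges.

Write $F'-F=A-B$ for its positive and negative parts. The part $B$ is a circulation because it is supported on loops, so $A$ is also a circulation. Their common mass is at most
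$$n\ell(q'-q)+o_{\mathbb P}(m)=m/2+o_{\mathbb P}(m).$$

Add one copy of every edge to both $A$ and $B$. The resulting multigraphs are connected and balanced, so they have Euler circuits based at the all-plus vertex. Append the circuit for $A$ to the first prefix and the circuit for $B$ to the second. Pad both sequences with $+1$ to length $n$. Since $F+A=F'+B$, their word counts agree. Each differs from its original in at most $\lceil3m/4\rceil+2\ell\le m$ places.

Finally, $\vartheta(P_q)=(1-\gamma+2\gamma q)^{-1}$. At $q=1/H$, its derivative has absolute value $2\gamma H^2/(1+2\gamma)^2\ge2H^2/9$. The two targets therefore differ by at least $(1-o(1))H^2m/(9\ell n)$. The estimator returns the same value on both sequences, so it misses one target by at least half of this gap. For each $n$, choose the chain with the larger probability of such an error. ∎

**Proof of Proposition 8.** By symmetry, the waiting state has value zero. Summing the discounted rewards gives
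$$\vartheta=c_H\rho_1\rho_2,\qquad c_H=H\gamma^2(1-\gamma^H)^2\in[H/5,H].$$
A cycle has mean length $2H+3$. Each empirical correlation thus has asymptotic standard deviation at most $C\sqrt{H/n}$, and the delta method proves (a). Also $\nu\le6\mu$, so Proposition 6 proves (b).

For (c), let $Q$ replace $\rho_1$ by $\rho_1+\Delta$, where $\Delta=aH/\sqrt n$ and $a$ is a small absolute constant. Given a trajectory from $Q$, the adversary resamples each middle sign $B$ so that its law given the neighboring records is the one under $P$. With a maximal coupling, each sign changes with probability at most $C\Delta$. The expected number of changes is at most $C\Delta n/H=Ca\sqrt n$. Stopping after $m$ changes therefore alters the output with probability at most $Ca$.

Before this truncation, the output and a clean trajectory from $P$ have the same conditional law of the middle signs given the remaining data. In the remaining data, the timing has the same law under both models. The at most $Cn/H$ pairs $(A,S)$ are independent, and their correlations differ by $\rho_2\Delta$. The relative entropy between the two laws is thus at most
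$$C\,\frac nH\,(\rho_2\Delta)^2=Ca^2.$$
For small $a$, the total variation distance is at most $1/4$. As in the proof of Theorem 5, an honest interval then contains both targets with asymptotic probability at least $1/2$. They differ by $c_H\rho_2\Delta\ge aH^{3/2}/(5\sqrt n)$. ∎
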